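# An Information-Theoretic Analysis of Structural Sufficiency: Random Insertions and the Limits of Trajectory Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal-transport bounds for reasoning assume that a few structural coordinates of a trajectory determine a model's risk up to a residual $\epsilon$. We ask how large such a projection must be if it is to serve every model at once. We study trajectories of independent events that reach a context of length $T$ through random insertions and deletions, with retention parameter $\rho<1$. The answer is a staircase: for losses of unit variance and $\rho^{d+1}<\epsilon^2<\rho^d$, the smallest sufficient projection carries $\Theta(T^{1-2^{-d}})$ bits. The best residual therefore improves only at the sizes $T^{1/2},T^{3/4},T^{7/8},\dots$. First, we attain these sizes with windowed counts of gapped motifs. Second, we prove matching lower bounds for arbitrary projections, using statistics with nested lags. As a consequence, only $T^{1-\Omega(1)}$ independent bits of a random trajectory can each be guessed with constant advantage from its edited copy, although the two can share $\Theta(T)$ bits of information.

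## 1 Introduction

Zhang et al. (2026) bound the out-of-distribution risk of a reasoning model by projecting search trajectories to twelve coordinates and comparing the pushforward measures. Their bound rests on *structural sufficiency*: the coordinates must determine the risk up to a residual $\epsilon$. They check this for two trained models. They also require the coordinates to change little under an operator $\mathcal T_k$, which inserts an inert node and displaces everything after it. Since the projection is chosen before the model, we ask: *If inert events are inserted at random, how large must a projection be to be $\epsilon$-sufficient for every model?*

Existing tools do not settle whether any compression is possible. Junta theorems choose their coordinates after seeing the function (Friedgut, 1998). Under random substitutions, a projection that serves every model must have linear size (Section 2.3). Insertions at a low rate leave a linear amount of information intact. Truncating the spectrum of the insertion operator at degree $d$ leaves about $T^{d/2}$ statistics, which for $d\ge2$ is no better than storing the trajectory. We know of no earlier sublinear bound for small $\epsilon$.

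Our main contribution is the optimal size, up to constant factors (Theorem 1). It combines two results.

First, structural sufficiency holds for all models simultaneously with polynomially fewer coordinates than events (Lemma 2). Random insertions blur a distance $g$ by about $\sqrt g$. Short distances can then be recorded inside motifs, and long distances can be recovered from the windows in which the motifs occur.

Second, no projection does better (Lemmas 3 and 4). Products of $d$ events at lags of order $T,T^{1/2},T^{1/4},\dots$ survive the insertions, and predicting them takes $\Omega(T^{1-2^{-d}})$ bits.

We derive two consequences. Every projection that is too small misses a harmful domain shift entirely (Corollary 1). No recoding of a random trajectory into linearly many independent bits turns random edits into a bit error rate bounded away from one half (Corollary 2). The main text gives proof sketches, and the appendices give complete proofs.

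## 2 Preliminaries and Information-Theoretic Formulation

Constants $C,c>0$ may depend on the event law and the edit rates. Subscripts show any further dependence. Asymptotic notation refers to $T\to\infty$ with the other parameters fixed. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ or $\ell^2$, and $I$ for mutual information in nats.

### 2.1 The Space of Edited Trajectories

Let $\mathcal V$ be a finite set of at least two events, and let $\lambda$ be a law on $\mathcal V$ with full support. An event may be a token or a whole failed attempt, that is, a subtree traversal that returns to the root. Inserting such an attempt leaves the search state unchanged and displaces what follows, as $\mathcal T_k$ does. The *core trajectory* $X=(X_1,X_2,\dots)$ has law $\mu=\lambda^{\otimes\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$.

**Definition 1 (Random Translation Operator).** Fix $p,q\in(0,1]$ with $\rho:=pq<1$. Let $u_1<u_2<\cdots$ and $v_1<v_2<\cdots$ be the success times of Bernoulli$(p)$ and Bernoulli$(q)$ sequences, independent of each other and of $X$. Set $Y_{v_n}=X_{u_n}$, and fill all other positions of $Y$ with fresh samples from $\lambda$. Then $Y\sim\mu$. Define
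$$\mathcal T\ell(x)=\mathbb E[\ell(Y)\mid X=x].$$

The case $p=1$ is pure insertion, and $q=1$ is pure deletion. A model reads $Y_1,\dots,Y_T$. We identify it with its *loss* $\ell$, an arbitrary real function of these events. Its risk on the core $x$ is $\mathcal T\ell(x)$, and its risk on a task $\mu'$ is $\mathcal R_{\mu'}(\ell)=\int\mathcal T\ell\,d\mu'$.

### 2.2 Structural Projections and Their Residuals

**Definition 2 (Size and Residual).** A *projection* $\Phi$ is a random variable computed from $X$ and, optionally, independent randomness. Set
$$\operatorname{size}(\Phi)=I(X;\Phi),\qquad \epsilon(\Phi,\ell)=\bigl\|\mathcal T\ell-\mathbb E[\mathcal T\ell\mid\Phi]\bigr\|.$$
Let $\epsilon(\Phi)$ be the supremum of $\epsilon(\Phi,\ell)$ over losses of variance at most one. Let $\epsilon_{01}(\Phi)\le\epsilon(\Phi)/2$ be the supremum over zero-one losses.

For deterministic $\Phi$, write $\mathcal L_\ell(\Phi)=\mathbb E[\mathcal T\ell\mid\Phi]$. Cauchy–Schwarz gives
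$$\Bigl|\mathcal R_{\mu'}(\ell)-\int\mathcal L_\ell\,d\Phi_\#\mu'\Bigr|\le\epsilon(\Phi,\ell)\sqrt{\chi^2(\mu'\,\|\,\mu)}.\tag{1}$$
A small residual thus yields the sufficiency assumption of Zhang et al., uniformly over models and over tasks of bounded divergence. A projection with $n$ coordinates, each taking polynomially many values, has size $O(n\log T)$.

### 2.3 Risk Decomposition in Gap Coordinates

Fix an orthonormal basis $e_0=1,e_1,\dots,e_{|\mathcal V|-1}$ of $L^2(\lambda)$. For gaps $g\in\mathbb N^j$ and nonzero labels $\alpha=(\alpha_1,\dots,\alpha_j)$, let
$$\psi_{g,\alpha}(x)=\prod_{t=1}^j e_{\alpha_t}(x_{s_t}),\qquad s_t=g_1+\dots+g_t.$$
These *characters* form an orthonormal basis of $L^2(\mu)$, and $j$ is their *degree*. Let $K(g,h)$ be the probability that core position $g$ lands at output position $h$.

**Lemma 1 (Gap Factorization).**

(i) $\mathcal T\psi_{h,\alpha}=\sum_g\prod_tK(g_t,h_t)\,\psi_{g,\alpha}$.

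(ii) $\|K\|\le\sqrt\rho$, so $\mathcal T$ has norm at most $\rho^{j/2}$ in degree $j$.

(iii) $\sum_g g\,|Ka(g+1)-Ka(g)|^2\le C\|a\|^2$ for all $a\in\ell^2(\mathbb N)$.

*Proof Sketch.* The pairs $(u_n,v_n)$ form a random walk, so successive gaps are edited independently. The two bounds follow from the row sums, column sums and variances of $K$. See Appendix A.

We also use a standard inequality. If $Z_1,\dots,Z_n$ are independent, $\mathbb E\phi(Z_i)=0$ and $|\phi|\le R$, then for any random variable $\Psi$,
$$\sum_i\bigl\|\mathbb E[\phi(Z_i)\mid\Psi]\bigr\|^2\le2R^2\sum_iI(Z_i;\Psi)\le2R^2I(Z_1,\dots,Z_n;\Psi).\tag{2}$$
The first step is Pinsker's inequality, and the second uses independence.

**Why displacement matters.** Suppose instead that each event stays in place with probability $\sqrt\rho$ and is otherwise resampled. Degree $j$ again contracts by $\rho^{j/2}$. However, the loss $e_1(Y_i)$ now has risk $\sqrt\rho\,e_1(X_i)$, so (2) gives $\epsilon(\Phi)^2\ge\rho\,(1-C\operatorname{size}(\Phi)/T)$. Any fixed improvement over the constant projection then needs linear size.

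## 3 Theoretical Limits of Structural Projections

### 3.1 Sufficiency: Windowed Motif Counts

A *motif count* is the number of tuples $s_1<\dots<s_j$ at which $X$ shows prescribed events, with $s_1$ and each gap $s_t-s_{t-1}$ in a prescribed interval.

**Lemma 2 (Universal Projection).** Let $d\ge1$, $0<\eta\le1/2$ and $T^{2^{-d}}\ge\eta^{-4}$.

(i) Some projection made of at most $(Cd)^{Cd}\eta^{-8}T^{1-2^{-d}}$ motif counts, each at most $T^{Cd}$, has $\epsilon(\Phi)\le\rho^{(d+1)/2}+Cd\eta$.

(ii) A noisy version of it has size at most $C_{d,\eta}T^{1-2^{-d}}$ and residual at most $\rho^{(d+1)/2}+C_d\eta$.

*Proof Sketch.* By Lemma 1, we may drop degrees above $d$ and round each gap $g$ to precision about $\eta\sqrt g$. Among at most $d$ gaps there is always a large enough jump in scale. Gaps below the jump define motifs, and gaps above it are read from their windows. See Appendix B.

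**Where the exponent comes from.** Take $d=2$ and pairs of events at a lag of order $g$. We can record their correlations in $\sqrt T$ windows and $\sqrt g$ lag bins, which takes $\sqrt{Tg}$ numbers. We can also record event counts in blocks of length $\sqrt g$ and multiply them later, which takes $T/\sqrt g$ numbers. The costs meet at $g=\sqrt T$, where both equal $T^{3/4}$.

### 3.2 Necessity: Nested Lag Statistics

**Definition 3 (Nested Lag Statistics).** Fix integers $d,A\ge1$, and let $T$ be large. Let $m$ be the largest multiple of $A$ with $m^{2^d}\le qT/(pd)$. Put $m_t=m^{2^{d-t}}$ for $0\le t\le d$, so that $m_{t-1}=m_t^2$. For $1\le t\le d$, cut $(0,m_{t-1}]$ into half-open intervals of length $Am_t$. A *box* $\omega$ is a product of one interval for each $t$. The number of boxes is
$$M=A^{-d}m_0/m=\Theta(T^{1-2^{-d}}).$$
Let $P_\omega$ be the sum of $\psi_{g,(1,\dots,1)}$ over the integer points $g$ of $\omega$, scaled to norm one. Define $F_\omega$ in the same way from the dilated box $(p/q)\,\omega$.

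Each $F_\omega$ reads only the first $T$ positions, so it is a loss.

**Lemma 3 (Survival).** Every box satisfies $\langle\mathcal TF_\omega,P_\omega\rangle\ge\rho^{d/2}-C_dA^{-1/2}$.

**Lemma 4 (Incompressibility).** For every random variable $\Psi$,
$$\sum_\omega\bigl\|\mathbb E[P_\omega(X)\mid\Psi]\bigr\|^2\le C_{d,A}\sqrt{M\,I(X;\Psi)}.$$
The same holds with $F_\omega(Y)$ and $I(Y;\Psi)$.

*Proof Sketch.* Edits perturb gap $t$ by $O(m_t)$, which is small against the interval length $Am_t$. For Lemma 4, decoupling makes the statistics linear in their last event. The nested scales bound the fourth moment of the singular values of this linear map, and (2) applies. See Appendix C.

**Relation to shift-invariant architectures.** Let $J_1,\dots,J_d$ be the sides of $(p/q)\,\omega$. Start from a marker $z_i^{(0)}=\mathbf 1\{i=0\}$ and set
$$z_i^{(t)}=e_1(Y_i)\sum_{i':\,i-i'\in J_t}z_{i'}^{(t-1)}.$$
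Then $F_\omega$ is proportional to $\sum_iz_i^{(d)}$. The hard losses therefore need only $d$ gated layers of unnormalized attention, with weights that depend on relative distance alone.

## 4 The Main Bound

**Theorem 1 (The Sufficiency Staircase).** Fix $d\ge1$.

(i) If $\rho^{d+1}<\epsilon^2<\rho^d$, then
$$\inf\{\operatorname{size}(\Phi):\epsilon(\Phi)\le\epsilon\}=\Theta\bigl(T^{1-2^{-d}}\bigr).$$

(ii) For zero-one losses, size $O(T^{1-2^{-d}})$ suffices for $\epsilon_{01}(\Phi)\le\epsilon$ if $\epsilon^2>\frac14\rho^{d+1}$. Size $\Omega(T^{1-2^{-d}})$ is necessary if $\epsilon^2<\frac1{2\pi}\arcsin\rho^d$.

*Proof Sketch.* Lemma 2 gives the upper bounds. By Lemma 4, a smaller projection fails to predict some $P_\omega$, and by Lemma 3 it then fails to predict the risk of $F_\omega$. Thresholding a random combination of the $F_\omega$ gives a zero-one loss. See Appendix D.

**Plateaus between the steps.** The constant projection has residual at most $\sqrt\rho$. By (i), no projection of size $o(\sqrt T)$ is asymptotically better, and this includes any twelve counts and rates. The best residual tends to $\rho$ for all sizes between $\omega(T^{1/2})$ and $o(T^{3/4})$, then to $\rho^{3/2}$ on the next plateau, and so on.

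**Corollary 1 (Visible and Invisible Shifts).** Consider zero-one losses and tasks $\mu_1,\mu_2\le2\mu$, with pushforwards $\nu_i=\Phi_\#\mu_i$.

(i) If $\epsilon>\rho^{(d+1)/2}$, one projection with $O(T^{1-2^{-d}})$ motif counts satisfies, for all such losses and tasks,
$$|\mathcal R_{\mu_1}(\ell)-\mathcal R_{\mu_2}(\ell)|\le\mathrm{TV}(\nu_1,\nu_2)+\epsilon\le W_1(\nu_1,\nu_2)+\epsilon.$$

(ii) If $0<\epsilon<\frac1\pi\arcsin\rho^d$ and $T$ is large, every deterministic projection of size at most $c_{d,\epsilon}T^{1-2^{-d}}$ admits a loss and two tasks with $\nu_1=\nu_2$ and a risk gap above $\epsilon$.

The second consequence does not mention projections. For a sign $\beta$ computed from $X$ and independent randomness, define its *advantage* as the maximum of $\mathbb E[\beta\,b(Y_1,\dots,Y_T)]$ over guesses $b\in\{\pm1\}$.

**Corollary 2 (The Number of Bits That Survive Editing).** The largest number of independent uniform signs that each have advantage at least $r$ is
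$$O(T^{1-2^{-d}})\ \text{ if } r>\rho^{(d+1)/2},\qquad \Omega(T^{1-2^{-d}})\ \text{ if } r<\tfrac2\pi\arcsin\rho^{d/2}.$$
Any $\Omega(T)$ independent uniform signs have mean advantage at most $(\log T)^{-\frac12\log_2(1/\rho)+o(1)}$.

For comparison, take $p=1$. Revealing the insertion pattern shows that $I(X;Y_1,\dots,Y_T)\ge T(qH(\lambda)-H(q,1-q))$, where $H$ is entropy. For $q$ near one this is linear in $T$, so the obstruction is not a shortage of information.

## 5 Related Work

**Projections and domain shifts.** Optimal-transport bounds compare tasks in a feature space (Redko et al., 2017), and Johansson et al. (2019) show that non-invertible features can hide a shift. Zhang et al. (2026) introduce the projection and the insertion operator studied here. They note that more coordinates lower $\epsilon$ but make $W_1$ harder to estimate. Theorem 1 quantifies the first effect for a projection shared by all models.

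**Noise stability and edit distance.** Low-degree approximation of noise-stable functions is classical (Benjamini et al., 1999). The closest work in method is that of Khot and Naor (2006) and Krauthgamer and Rabani (2009). They combine shifts with substitution noise in Fourier space to obstruct embeddings of edit distance, treating one function at a time. The deletion kernel appears in trace reconstruction (De et al., 2017; Nazarov and Peres, 2017), and Chase (2021) uses a generating-function form of Lemma 1(i) for deletions. Dieker and Saliola (2018) diagonalize a related removal-and-reinsertion operator. Pooling local patterns over windows at several scales underlies the constructions of Ostrovsky and Rabani (2007) and Mallat (2012). Our additions are the choice of scales, sufficiency for all functions, and the matching lower bound.

**Common randomness.** Witsenhausen (1975) bounds the correlation of single extracted bits, and Bogdanov and Mossel (2011) bound exact agreement on many bits under substitutions. Jeong and Pernice (2026) study uniformly random codes for the deletion channel. Corollary 2 concerns bit-by-bit recovery, where substitutions allow linearly many bits. Our proofs use standard decoupling (de la Peña and Giné, 1999), hyperplane rounding (Goemans and Williamson, 1995), and the entropy argument (2), as in Impagliazzo et al. (2014).

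## 6 Conclusion and Limitations

Random insertions make a sublinear, model-independent structural projection possible at every fixed accuracy. Its optimal size passes through the exponents $1-2^{-d}$, and windowed motif counts attain each of them.

**Limitations and future work.** Our models read the edited trajectory, whereas the main loss of Zhang et al. depends only on the prompt. The lower bounds concern the worst model for a given projection, so they are consistent with twelve coordinates working for particular trained models. We report no experiments.

We assume independent core events and fillers that look like them. A model could strip marked fillers or decode an error-correcting core, so some such assumptions are needed. Markov cores and insertions deep inside a search tree remain open. For zero-one losses, we determine the squared height of each plateau only up to the interval $[\frac1{2\pi}\arcsin\rho^d,\frac14\rho^d]$, whose ends differ by a factor of at most $\pi/2$.

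## Appendix A. Proof of the Gap Factorization

**(i)** Condition on $X$ and on the walk $(u_n,v_n)$. If a position read by $\psi_{h,\alpha}$ holds a filler, the conditional mean is zero. Otherwise the character equals $\psi_{g,\alpha}(X)$, where $g$ lists the gaps between the source positions. The walk has i.i.d. increments in $\mathbb N^2$, so it visits the required $j$ points with probability $\prod_tK(g_t,h_t)$.

**(ii)** By Schur's test, a nonnegative matrix with row sums at most $a$ and column sums at most $b$ has norm at most $\sqrt{ab}$. The rows of $K$ sum to $p$ and its columns sum to $q$.

**(iii)** Let $B_r(n,h)=\binom{h-1}{n-1}r^n(1-r)^{h-n}$ be the probability that the $n$-th success occurs at time $h$. Its rows sum to $1$, its columns sum to $r$, and $K=B_p^\top B_q$.

If $p=1$, then $q<1$ and $K=B_q$. We have
$$B_q(g+1,h)-B_q(g,h)=B_q(g,h)\,\frac{qh-g}{g(1-q)}.$$
Under the law $B_q(g,\cdot)$, the last factor has second moment $1/(g(1-q))$. Cauchy–Schwarz gives
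$$g\,|Ka(g+1)-Ka(g)|^2\le\frac1{1-q}\sum_hB_q(g,h)a(h)^2,$$
and we sum over $g$.

If $p<1$, put $b=B_qa$, so that $\|b\|\le\|a\|$. We have
$$B_p(n,g+1)-B_p(n,g)=B_p(n,g+1)\Bigl(1-\frac{g+1-n}{g(1-p)}\Bigr).$$
Under the law $B_p(\cdot,g+1)/p$, the variable $g+1-n$ is Binomial$(g,1-p)$. The last factor therefore has second moment $p/(g(1-p))$. Hence
$$g\,|Ka(g+1)-Ka(g)|^2\le\frac1{1-p}\sum_nB_p(n,g+1)b(n)^2,$$
and we again sum over $g$. ∎

## Appendix B. Proof of the Sufficiency Bound

Define the real number $\Delta$ by $\Delta^{2^d}=8T/(p\eta^4)$, and put $L_r=\Delta^{2^r}$. Then
$$\Delta\ge T^{2^{-d}}\ge\eta^{-4},\qquad L_0L_1\cdots L_{r-1}=L_r/\Delta.$$
Let $\ell$ be a loss with mean zero and $\|\ell\|\le1$. Conditional expectation is the best $L^2$ predictor, so it suffices to approximate $\mathcal T\ell$ by some function of the projection.

### B.1 Rounding the Gaps

Cut $\mathbb N$ into consecutive *bins* $J_1,J_2,\dots$ with $|J_n|=\lceil\eta^2n\rceil$. Keep the bins with $n\le L_{d-1}$. They cover $[1,G]$, where
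$$T/(p\eta^2)=\eta^2L_d/8\le G\le L_d.$$
Let $\Pi$ average a sequence over each kept bin and set it to zero beyond $G$. We claim that
$$\|Ka-\Pi Ka\|\le C\eta\|a\|\quad\text{whenever }a\text{ is supported in }[1,T].\tag{3}$$

On a bin $J_n$, the squared distance of a sequence $b$ from its average is at most
$$|J_n|(|J_n|-1)\sum_{g,\,g+1\in J_n}|b(g+1)-b(g)|^2.$$
Every $g\in J_n$ satisfies $g\ge\eta^2n^2/4$, so $|J_n|(|J_n|-1)\le2\eta^4n^2\le8\eta^2g$. Lemma 1(iii) now bounds the error on $[1,G]$.

The submatrix of $K$ with $g>G$ and $h\le T$ has row sums at most $1$. Its column sums are at most $\Pr[u_T>G]\le T/(pG)\le\eta^2$. Its norm is thus at most $\eta$, which proves (3).

By Lemma 1(ii), the part of $\mathcal T\ell$ of degree above $d$ has norm at most $\rho^{(d+1)/2}$. In each degree $j\le d$, replace the factors of $K^{\otimes j}$ by $\Pi K$ one at a time. Both are contractions, and all gaps occurring in $\ell$ are at most $T$. By (3) we obtain a function $H$ with
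$$\|H\|\le1,\qquad\|\mathcal T\ell-H\|\le\rho^{(d+1)/2}+Cd\eta.$$
For each label tuple, the coefficients of $H$ are constant on every product $J_{n_1}\times\dots\times J_{n_j}$ of kept bins, and they vanish elsewhere.

### B.2 Separating Short and Long Gaps

Fix such a product $\Omega$, and sort its indices as $n_{(1)}\le\dots\le n_{(j)}$. Let $r\in\{0,\dots,j\}$ be maximal with $n_{(t)}\le L_{t-1}$ for all $t\le r$. Call the $r$ gaps with the smallest indices *short* and the others *long*. Every long index exceeds $L_r$.

Cut $\mathbb N$ into *windows* of length $W_r=\lceil\eta^4L_r\rceil\le2\eta^4L_r$. Short bins have length at most $L_{r-1}\le W_r$. Long bins have length at least $\eta^2L_r$.

A *cell* is specified by a window $D_t$ for each long gap $t$. It consists of the position tuples $(s_1,\dots,s_j)$, with $s_0=0$, such that
$$s_t\in D_t\ \text{ for long }t,\qquad s_t-s_{t-1}\in J_{n_t}\ \text{ for short }t.$$
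We identify position tuples with their gaps. Every point of $\Omega$ then lies in exactly one cell.

Within a cell each $s_t$ varies by less than $dW_r$, so each gap varies by less than $2dW_r$. If the long gaps of a point avoid the first and last $2dW_r$ elements of their bins, its whole cell lies in $\Omega$. The cells contained in $\Omega$ therefore cover all but a fraction
$$d\cdot\frac{4dW_r}{\eta^2L_r}\le8d^2\eta^2$$
of it. Let $H^\circ$ keep only the coefficients of $H$ on these cells, for every $\Omega$. The coefficients are constant on each $\Omega$, so $\|H-H^\circ\|\le3d\eta$.

### B.3 Factorization and Counting

Split $1,\dots,j$ into *runs* by starting a new run at each long gap. A cell is a Cartesian product over its runs. If the cell lies in $\Omega$, all its tuples are increasing, so different runs occupy disjoint, ordered ranges of positions. The sum of the characters over the cell is therefore a product with one *factor* $S$ per run.

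In a factor, the first position ranges over a window, or over a short bin in the case of an initial short run. The later gaps range over short bins. Thus $S$ is a linear combination of the motif counts with these intervals. Let $\Phi$ list all motif counts that arise in this way. The list does not depend on $\ell$, and $H^\circ$ is a function of $\Phi$.

For a given $r$, a listed count is determined by four choices:

- the sorted short indices, in at most $L_0\cdots L_{r-1}=L_r/\Delta$ ways;
- the ordered selection of them used by the run, in at most $(d+1)^d$ ways;
- a window meeting $[1,dL_d]$, or none, in at most $3d\eta^{-4}L_d/L_r$ ways;
- the events, in at most $|\mathcal V|^d$ ways.

The factor $L_r$ cancels. Summing over $r\le d$ gives at most $(Cd)^{Cd}\eta^{-8}T^{1-2^{-d}}$ counts. Each count is at most $L_d^d\le T^{Cd}$. This proves Lemma 2(i).

### B.4 Constant Information per Coordinate

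Let $\tilde\Phi$ list $S+\eta\|S\|Z_S$ for all possible factors $S$, where the $Z_S$ are independent standard Gaussians. The number of factors obeys the bound of B.3. By the capacity formula for the Gaussian channel, each contributes at most $\frac12\log(1+\eta^{-2})$ to $I(X;\tilde\Phi)$.

Substitute the noisy factors into $H^\circ$ and expand. Group the error terms by their label tuple, their set of long gaps, and the nonempty set of runs replaced by noise. There are at most $C_d$ groups.

Within a group, terms correspond to distinct cells, and they are orthogonal. If two cells differ in a replaced run, their terms contain different square-free Gaussian monomials, because the runs occupy disjoint, ordered ranges. Otherwise they differ in a retained run, and their terms involve disjoint sets of characters. Each group thus has norm at most $\eta\|H^\circ\|\le\eta$. This proves Lemma 2(ii). ∎

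## Appendix C. Proofs of the Necessity Bounds

### C.1 Proof of Lemma 3

Let $J$ be the integer points of side $t$ of a box, and put $w=|J|=Am_t$. Let $J'$ be the integer points of the dilated side, so $|J'|\le pw/q+1$.

A position $g\in J$ is kept with probability $p$. Given this, it lands at $h=v_{1+N}$, where $N$ is Binomial$(g-1,p)$. Hence
$$\mathbb E(qh/p-g)^2\le Cg\le Cm_t^2.$$
All but a fraction $CA^{-1/2}$ of the points of $J$ are farther than $\sqrt A\,m_t$ from the ends of the side. For these, Chebyshev's inequality gives $\Pr[h\notin J']\le C/A$. Therefore
$$\frac{\langle\mathbf 1_J,K\mathbf 1_{J'}\rangle}{\sqrt{|J||J'|}}\ge\frac{pw(1-CA^{-1/2})}{\sqrt{w(pw/q+1)}}\ge\sqrt\rho-CA^{-1/2}.$$
By Lemma 1(i), $\langle\mathcal TF_\omega,P_\omega\rangle$ is the product of these $d$ nonnegative ratios. ∎

### C.2 Proof of Lemma 4

We use only three properties of the family: the boxes are disjoint, gap $t$ is $O(m_{t-1})$, and side $t$ has $\Theta(m_t)$ integer points. The dilated family has them too, so it suffices to treat $P_\omega$. In this proof, constants may depend on $d$ and $A$.

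**Decoupling.** Put $\xi_i=e_1(X_i)$. Color the finitely many relevant positions by a map $\kappa$ into $\{1,\dots,d\}$. Let $P_\omega^\kappa$ keep the monomials of $P_\omega$ with $\kappa(s_t)=t$ for all $t$. For a uniformly random coloring, $P_\omega=d^d\,\mathbb E_\kappa P_\omega^\kappa$. By convexity it suffices to prove the bound for each fixed $\kappa$.

Let $U=\kappa^{-1}(d)$ and $\mathcal G=(X_i)_{i\notin U}$. Then $(P_\omega^\kappa)_\omega=Q\xi_U$ for a matrix $Q$ determined by $\mathcal G$. Set
$$\zeta=\mathbb E[\xi_U\mid\Psi,\mathcal G],\qquad\Sigma=\mathbb E[\zeta\zeta^\top\mid\mathcal G].$$
Jensen's inequality gives $0\preceq\Sigma\preceq\mathrm{Id}$, so $\|\Sigma\|_F^2\le\operatorname{tr}\Sigma$. By (2) and the chain rule,
$$\mathbb E\operatorname{tr}\Sigma\le C\,I(X_U;\Psi,\mathcal G)=C\,I(X_U;\Psi\mid\mathcal G)\le C\,I(X;\Psi).$$
Jensen's inequality and Cauchy–Schwarz now give
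$$\sum_\omega\bigl\|\mathbb E[P_\omega^\kappa\mid\Psi]\bigr\|^2\le\mathbb E|Q\zeta|^2=\mathbb E\operatorname{tr}(Q^\top Q\,\Sigma)\le C\sqrt{\mathbb E\|QQ^\top\|_F^2\;I(X;\Psi)}.$$
It remains to show that $\mathbb E\|QQ^\top\|_F^2=O(M)$.

**The fourth moment.** Each box has $\Theta(m_1\cdots m_d)=\Theta(M)$ integer points. Expand
$$\|QQ^\top\|_F^2=\sum_{\omega,\omega'}\Bigl(\sum_iQ_{\omega i}Q_{\omega'i}\Bigr)^2.$$
The terms are indexed by properly colored position tuples $s,\tilde s$ from a common box and $s',\tilde s'$ from a common box, with $s_d=s'_d$ and $\tilde s_d=\tilde s'_d$. Each term has expectation $O(M^{-2})$ in absolute value. Different colors use independent variables, so the expectation vanishes unless $s_t,\tilde s_t,s'_t,\tilde s'_t$ are equal in pairs for every $t$.

We count such quadruples by choosing their entries for $t=1,\dots,d$ in order. There are $O(m_{t-1})$ choices for $s_t$. Then one of two cases applies.

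- If $s_t=s'_t$ and $\tilde s_t=\tilde s'_t$, only $\tilde s_t$ remains to be chosen. Its gap lies in the same interval as that of $s_t$, which leaves $O(m_t)$ choices.
- In either other pairing, $s_t$ and $s'_t$ determine all four entries. Since $s_d=s'_d$ and all later gaps are $O(m_t)$, we have $|s_t-s'_t|=O(m_t)$. This again leaves $O(m_t)$ choices.

The number of quadruples is thus $O(\prod_tm_{t-1}m_t)=O(\prod_tm_t^3)=O(M^3)$. Multiplying by $O(M^{-2})$ completes the proof. ∎

## Appendix D. Proof of the Main Theorem and Corollaries

### D.1 Rounding to Signs

Form the vectors $\mathbf P=M^{-1/2}(P_\omega)_\omega$ and $\mathbf F=M^{-1/2}(F_\omega)_\omega$. For a standard Gaussian vector $\gamma\in\mathbb R^M$, define
$$\sigma_\gamma(x)=\operatorname{sgn}(\gamma\cdot\mathbf P(x)),\qquad\tau_\gamma(y)=\operatorname{sgn}(\gamma\cdot\mathbf F(y)).$$
Here $\operatorname{sgn}0=1$, and a zero vector $\mathbf P(x)$ or $\mathbf F(y)$ is replaced by a fixed unit vector.

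**Lemma 5 (Hyperplane Rounding).** For all $d$ and $\eta>0$ there are $A$ and $c_{d,\eta}>0$ with the following property. If $T$ is large and $\operatorname{size}(\Phi)\le c_{d,\eta}T^{1-2^{-d}}$, then
$$\mathbb E_\gamma\langle\sigma_\gamma,\mathcal T\tau_\gamma\rangle\ge\tfrac2\pi\arcsin\rho^{d/2}-\eta,\qquad\mathbb E_\gamma\|\mathcal T\tau_\gamma\|^2\ge\tfrac2\pi\arcsin\rho^d-\eta,$$
$$\mathbb E_\gamma\bigl\|\mathbb E[\sigma_\gamma\mid\Phi]\bigr\|^2\le\eta^2,\qquad\mathbb E_\gamma\bigl\|\mathbb E[\mathcal T\tau_\gamma\mid\Phi]\bigr\|^2\le\eta^2.$$

*Proof.* Let $Y'$ be a second, independent edit of $X$. Let $(\tilde X,\tilde Y)$ be a conditionally independent copy of $(X,Y)$ given $\Phi$. For unit vectors $a,b$, Sheppard's formula states that
$$\mathbb E_\gamma[\operatorname{sgn}(\gamma\cdot a)\operatorname{sgn}(\gamma\cdot b)]=\tfrac2\pi\arcsin(a\cdot b).$$
The four quantities are therefore the means of $\frac2\pi\arcsin$ of the following inner products, taken after normalizing the vectors:
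$$Z_1=\mathbf P(X)\cdot\mathbf F(Y),\quad Z_2=\mathbf F(Y)\cdot\mathbf F(Y'),\quad Z_3=\mathbf P(X)\cdot\mathbf P(\tilde X),\quad Z_4=\mathbf F(Y)\cdot\mathbf F(\tilde Y).$$

Call two boxes *far* if their first sides are more than $dm_1$ apart. All but an $o(1)$ fraction of pairs are far. For a far pair, $P_\omega$ and $P_{\omega'}$ read disjoint positions, so $P_\omega P_{\omega'}$ has norm one and pure degree $2d$. The same holds for $F$.

For the remaining pairs we use hypercontractivity: a function $f$ of degree at most $d$ satisfies $\|f\|_4\le C^d\|f\|$ (O'Donnell, 2014, Chapter 10). These pairs thus contribute $o(1)$ to each second moment below. In particular, $|\mathbf P|^2$ and $|\mathbf F|^2$ have mean $1$ and variance $o(1)$.

Lemma 3 gives
$$\mathbb EZ_1\ge\rho^{d/2}-C_dA^{-1/2},\qquad\mathbb EZ_2=\frac1M\sum_\omega\|\mathcal TF_\omega\|^2\ge\rho^d-C_dA^{-1/2}.$$
Lemma 1(ii) in degree $2d$ gives
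$$\mathbb EZ_1^2=\frac1{M^2}\sum_{\omega,\omega'}\langle P_\omega P_{\omega'},\mathcal T(F_\omega F_{\omega'})\rangle\le\rho^d+o(1),$$
$$\mathbb EZ_2^2=\frac1{M^2}\sum_{\omega,\omega'}\|\mathcal T(F_\omega F_{\omega'})\|^2\le\rho^{2d}+o(1).$$
Hence $\mathbb E(Z_1-\rho^{d/2})^2$ and $\mathbb E(Z_2-\rho^d)^2$ are at most $C_dA^{-1/2}+o(1)$.

For $Z_3$, take $\Psi=(\tilde X,\operatorname{sgn}Z_3)$. Data processing gives $I(X;\Psi)\le\operatorname{size}(\Phi)+1$. By Cauchy–Schwarz and Lemma 4,
$$\mathbb E|Z_3|=\mathbb E\bigl[\operatorname{sgn}(Z_3)\,\mathbf P(\tilde X)\cdot\mathbb E[\mathbf P(X)\mid\Psi]\bigr]\le C_{d,A}\Bigl(\frac{\operatorname{size}(\Phi)+1}{M}\Bigr)^{1/4}.$$
The same argument bounds $\mathbb E|Z_4|$, because $I(Y;\Phi)\le I(X;\Phi)$.

Normalization changes each $Z_i$ by $o(1)$ in probability, uniformly in $\Phi$. The function $\arcsin$ is bounded and uniformly continuous on $[-1,1]$. Choosing $A$ large, then $c_{d,\eta}$ small, then $T$ large proves the lemma. ∎

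### D.2 Proof of Theorem 1

Both upper bounds follow from Lemma 2(ii) with small $\eta$, using $\epsilon_{01}(\Phi)\le\epsilon(\Phi)/2$ for part (ii).

For the lower bound in (i), use Lemma 3 to fix $\eta>0$ and $A$ with $\langle\mathcal TF_\omega,P_\omega\rangle\ge\epsilon+\eta$ for all $\omega$. By Lemma 4, some box has
$$\bigl\|\mathbb E[P_\omega\mid\Phi]\bigr\|\le C_{d,A}(\operatorname{size}(\Phi)/M)^{1/4}.$$
Conditional expectation is self-adjoint and $\|\mathcal TF_\omega\|\le1$, so
$$\epsilon(\Phi)\ge\bigl\langle\mathcal TF_\omega-\mathbb E[\mathcal TF_\omega\mid\Phi],P_\omega\bigr\rangle\ge\epsilon+\eta-C_{d,A}(\operatorname{size}(\Phi)/M)^{1/4}.$$
Thus $\epsilon(\Phi)\le\epsilon$ forces $\operatorname{size}(\Phi)=\Omega(M)$.

For the lower bound in (ii), take $\ell_\gamma=(1+\tau_\gamma)/2$. Under the size bound of Lemma 5,
$$\mathbb E_\gamma\,\epsilon(\Phi,\ell_\gamma)^2=\tfrac14\,\mathbb E_\gamma\Bigl(\|\mathcal T\tau_\gamma\|^2-\bigl\|\mathbb E[\mathcal T\tau_\gamma\mid\Phi]\bigr\|^2\Bigr)\ge\frac{\arcsin\rho^d}{2\pi}-\frac{\eta+\eta^2}4.$$
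For small $\eta$ this exceeds $\epsilon^2$, so some $\gamma$ gives a residual above $\epsilon$. ∎

### D.3 Proof of Corollary 1

For (i), take the projection of Lemma 2(i) with $\epsilon(\Phi)\le\epsilon$. A task $\mu_i\le2\mu$ has $\chi^2(\mu_i\|\mu)\le1$, so the error in (1) is at most $\epsilon/2$ for each task. Since $\mathcal L_\ell$ takes values in $[0,1]$, its two integrals differ by at most $\mathrm{TV}(\nu_1,\nu_2)$. The coordinates are integers, so $\mathrm{TV}\le W_1$.

For (ii), Theorem 1(ii) provides a zero-one loss with $2\epsilon(\Phi,\ell)^2>\epsilon$. The function $h=\mathcal T\ell-\mathbb E[\mathcal T\ell\mid\Phi]$ satisfies $|h|\le1$ and $\mathbb E[h\mid\Phi]=0$. The tasks $(1\pm h)\mu$ therefore have equal pushforwards. Their risks differ by $2\langle h,\mathcal T\ell\rangle=2\|h\|^2>\epsilon$. ∎

### D.4 Proof of Corollary 2

**Upper bounds.** Let $\beta_1,\dots,\beta_n$ be independent uniform signs, and let $\Phi$ use randomness independent of theirs. Every guess $b$ satisfies
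$$\mathbb E[\beta_ib(Y)]=\mathbb E[\beta_i\,\mathcal Tb(X)]\le\epsilon(\Phi)+\bigl\|\mathbb E[\beta_i\mid\Phi]\bigr\|.$$
By (2) and data processing, the mean advantage is at most
$$\epsilon(\Phi)+\sqrt{2\operatorname{size}(\Phi)/n}.\tag{4}$$
If $r>\rho^{(d+1)/2}$, Lemma 2(ii) gives a projection of size $O(T^{1-2^{-d}})$ whose residual is below $r$ by a constant. Hence $n=O(T^{1-2^{-d}})$.

For $n=\Omega(T)$, apply Lemma 2(i) with
$$d=\Bigl\lfloor\log_2\frac{\log T}{(\log\log T)^2}\Bigr\rfloor,\qquad\eta=\rho^d.$$
For large $T$ we have $T^{2^{-d}}\ge e^{(\log\log T)^2}\ge\eta^{-4}$, so the lemma applies. Each count has entropy $O(d\log T)$, so the size is at most $Te^{-(1-o(1))(\log\log T)^2}$. The residual is
$$O(\rho^{d/2})=(\log T)^{-\frac12\log_2(1/\rho)+o(1)}.$$
Substituting into (4) gives the stated bound on the mean advantage.

**Lower bound.** Fix $\eta>0$ with $r\le\frac2\pi\arcsin\rho^{d/2}-2\eta$. Suppose that $\beta_1,\dots,\beta_i$ have been constructed and $i\le c_{d,\eta}T^{1-2^{-d}}$. Regard them as a projection $\Phi$, whose size is at most $i$. By Lemma 5, some $\gamma$ satisfies
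$$\langle\sigma_\gamma,\mathcal T\tau_\gamma\rangle-\bigl\|\mathbb E[\sigma_\gamma\mid\Phi]\bigr\|\ge r.$$
Given $\Phi$, use fresh randomness to flip the more likely value of $\sigma_\gamma(X)$ just often enough to make it uniform. Call the result $\beta_{i+1}$. It is uniform and independent of the earlier signs, and
$$\mathbb E|\beta_{i+1}-\sigma_\gamma|=\mathbb E\bigl|\mathbb E[\sigma_\gamma\mid\Phi]\bigr|\le\bigl\|\mathbb E[\sigma_\gamma\mid\Phi]\bigr\|.$$
The guess $\tau_\gamma$ therefore has advantage at least $r$. Induction yields $\Omega(T^{1-2^{-d}})$ signs. ∎
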